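# EXACT MARGIN CONDITIONS FOR DUALITY IN CONVEX ∞-HORIZON PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We consider ∞-horizon programs with $m$ goods and closed convex technologies with free disposal. Evers proved a duality theorem for discounted programs which have bounded primal and dual feasible solutions with slack bounded away from zero. Here we start from any primal and dual feasible solutions whose objective series converge and whose stock value tends to zero. We ask what their quantities and prices guarantee for all programs in which they occur. For strictly feasible solutions, the answers are necessary and sufficient conditions on the relative slacks, or margins. Four different series decide the existence of a primal optimum, the existence of a dual optimum, the characterization of optimal pairs, and the absence of a duality gap. The gap and the transversality condition are here taken as lower limits; transversality as a full limit is guaranteed exactly when the margins stay away from zero. The series for the gap involves only pairs of distinct goods. Thus, with one good, such strictly feasible solutions exclude a gap however fast the margins vanish, and with two goods they do not.

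## 1. The Primal and the Dual Problem

A program consists of an initial stock $y_0\in R^m_+$ and non-empty sets $E_t$, $t\ge1$, of triples (utility, input, output) such that:

A1: $E_t$ is a closed convex subset of $R\times R^m_+\times R^m_+$.

A2: If $(\mu,x,y)\in E_t$, $\mu'\le\mu$, $x'\ge x$ and $0\le y'\le y$, then $(\mu',x',y')\in E_t$.

**Definitions (1-D1 to 4):**

D1: A *P-solution* is a sequence $(\mu_t,x_t,y_t)\in E_t$ with $x_t\le y_{t-1}$, $t\ge1$. We put $M_h:=\sum_{t=1}^h\mu_t$.

D2: Let
$$D_t:=\{(\nu,u,v)\in R\times R^m_+\times R^m_+\mid \mu-u\cdot x+v\cdot y\le\nu\ \text{ for all }(\mu,x,y)\in E_t\}.$$
This set is closed and convex. A *D-solution* consists of $v_0\in R^m_+$ and a sequence $(\nu_t,u_t,v_t)\in D_t$ with $u_t\le v_{t-1}$, $t\ge1$. We put $N_h:=v_0\cdot y_0+\sum_{t=1}^h\nu_t$. *Segments* of length $h$ are defined like solutions, with $t\le h$. The *value* of a solution is the limit of $M_h$ or $N_h$, if it exists.

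D3: A P-solution is *dominated* by another if $\liminf(M'_h-M_h)>0$, where $M'_h$ belongs to the second. For D-solutions the condition is $\liminf(N_h-N'_h)>0$. A solution is *optimal* if it is not dominated.

D4: The *gap* is the infimum of $\liminf_h(N_h-M_h)$ over all pairs of P- and D-solutions.

If every solution has a value in $[-\infty,\infty]$, and each problem has a solution of finite value, the gap is the dual infimum minus the primal supremum.

Note: This is the model of Evers [3], with his free starting point dual, written in present values. His $\mu_t,\nu_t,u_t$ are multiplied by $\pi^t$ and his $v_t$ by $\pi^{t+1}$, where $\pi$ is the discount factor. The next two statements are essentially those of his Section 3.

**Proposition (1-P1 and 2):** For a P-solution and a D-solution, define the non-negative numbers
$$\delta_t:=\nu_t-\mu_t+u_t\cdot x_t-v_t\cdot y_t,\qquad \sigma_t:=v_t\cdot y_t-u_{t+1}\cdot x_{t+1}.$$
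Call the pair *complementary* if all of them vanish.

P1: For solutions, and for segments of length $h$,
$$N_h-M_h=\sum_{t=1}^h\delta_t+\sum_{t=0}^{h-1}\sigma_t+v_h\cdot y_h.\tag{1.1}$$

P2: We have $\liminf(N_h-M_h)=0$ if and only if the pair is complementary and $\liminf v_h\cdot y_h=0$. In that case both solutions are optimal.

*Proof:* Summation gives (1.1), and the equivalence follows. If one member of such a pair were dominated, replacing it by the dominating solution would make the left side of (1.1) negative for some $h$. ∎

**Proposition (1-P3):** Let $D_t\neq\emptyset$. If $(\mu,x,y)\in R\times R^{2m}_+$ satisfies $\mu-u\cdot x+v\cdot y\le\nu$ for all $(\nu,u,v)\in D_t$, then it belongs to $E_t$.

*Proof:* A point of $R\times R^{2m}_+$ outside $E_t$ violates some inequality $\lambda\mu-u\cdot x+v\cdot y\le\nu$ which is valid on $E_t$. By A2, $\lambda\ge0$ and $u\ge0$. Also by A2, the inequality stays valid when $v$ is replaced by $v^+$, and the point still violates it. If $\lambda>0$, divide by $\lambda$. If $\lambda=0$, add a large multiple of $(\nu,u,v^+)$ to any element of $D_t$. In both cases we obtain an element of $D_t$ whose inequality the point violates. ∎

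## 2. Reference Solutions and Their Margins

**Definitions (2-D1 to 3):**

D1: A *P-reference* is a P-solution $(\tilde\mu_t,\tilde x_t,\tilde y_t)$ with a finite value $\tilde M$. A *D-reference* is a D-solution $\tilde v_0,(\tilde\nu_t,\tilde u_t,\tilde v_t)$ with a finite value $\tilde N$. For $t\ge0$ we write
$$a_t:=\tilde x_{t+1},\quad b_t:=\tilde y_t\ \ (b_0:=y_0),\quad p_t:=\tilde u_{t+1},\quad q_t:=\tilde v_t.$$
These data are *P-strict* if $a_t\ll b_t$ for all $t\ge0$, *D-strict* if $p_t\ll q_t$ for all $t\ge1$, and *strict* if both hold.

D2: The *margins* are $\alpha_{t,j}:=1-a_{t,j}/b_{t,j}$ and $\beta_{t,i}:=1-p_{t,i}/q_{t,i}$. A margin is taken to be $0$ if its denominator vanishes. We put
$$\alpha_t:=\min_j\alpha_{t,j},\quad \beta_t:=\min_i\beta_{t,i},\quad \gamma_t:=\min(\alpha_t,\beta_t),\quad \kappa_t:=\min_{i\ne j}(\beta_{t,i}+\alpha_{t,j}),$$
with $\kappa_t:=2$ if $m=1$.

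D3: Let $\epsilon_t:=q_t\cdot b_t-p_t\cdot a_t$. A *profile* is any sequence $(a_t,b_t,p_t,q_t)$, $t\ge0$, with
$$0\le a_t\le b_t,\quad 0\le p_t\le q_t,\quad \sum\epsilon_t<\infty,\quad q_t\cdot b_t\to0.$$
A program *admits* the profile if it has a P-reference and a D-reference with these quantities and prices. The profile *guarantees* a property if every program admitting it has that property.

We shall use the inequalities
$$\alpha_t\,q_t\cdot b_t\le q_t\cdot(b_t-a_t)\le\epsilon_t,\qquad \beta_t\,q_t\cdot b_t\le(q_t-p_t)\cdot b_t\le\epsilon_t.\tag{2.1}$$

Note: For any two references, (1.1) shows that $\sum\epsilon_t<\infty$ and that $q_t\cdot b_t$ has a limit $c$. So the only requirement added in 2-D3 is $c=0$. By (2.1), it holds automatically if $\sum\alpha_t$ or $\sum\beta_t$ diverges.

If $c>0$, a gap cannot be excluded. Indeed, the sets
$$E_t:=\{\mu\le p_{t-1}\cdot(x-a_{t-1}),\ x\ge a_{t-1},\ 0\le y\le b_t\}$$
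have references with the same quantities and prices, with $\tilde\mu_t=0$ and $\tilde\nu_t=q_t\cdot b_t-p_{t-1}\cdot a_{t-1}$. All their solutions satisfy $v_h\ge p_h$ and $y_h\ge a_h$, so the gap is at least $c$.

*Economic interpretation:* The P-reference can spare the fraction $\alpha_{t,j}$ of good $j$ at date $t$. At the reference prices, the fraction $\beta_{t,i}$ of the value of good $i$ is written off when that good passes to the next period.

## 3. Bounds by Finite Horizon Programs

**Definitions (3-D1 and 2):** Let $h\ge0$.

D1: Given a D-reference, put $L_h:=M_h+p_h\cdot y_h+\tilde N-\tilde N_h$. Let $\Psi_h$ be the supremum of $L_h$ over the P-segments of length $h$.

D2: Given a P-reference, put $K_h:=N_h-v_h\cdot a_h+\tilde M-\tilde M_h$. Let $\Phi_h$ be the infimum of $K_h$ over the D-segments of length $h$.

The definition of $D_h$ gives $\tilde\nu_h\ge\mu_h-p_{h-1}\cdot y_{h-1}+q_h\cdot y_h$ and $\nu_h\ge\tilde\mu_h-v_{h-1}\cdot a_{h-1}+v_h\cdot b_h$. Hence
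$$\begin{aligned}L_{h-1}-L_h&\ge(q_h-p_h)\cdot y_h, & L_0&\le\tilde N,\\ K_h-K_{h-1}&\ge v_h\cdot(b_h-a_h), & K_0&=\tilde M+v_0\cdot(b_0-a_0).\end{aligned}\tag{3.1}$$
So $\Psi_h$ decreases to a limit $\Psi$, and $\Phi_h$ increases to a limit $\Phi$. Along solutions, $L_h$ and $K_h$ have limits $L_\infty$ and $K_\infty$, possibly infinite, and
$$\limsup M_h\le L_\infty\le\Psi,\qquad \liminf N_h\ge K_\infty\ge\Phi.\tag{3.2}$$
In particular, $\Phi$ and $\Psi$ are finite when both references exist.

Put $Q_t:=q_t\cdot y_t$ and $B_t:=v_t\cdot b_t$. If $L_\infty$, respectively $K_\infty$, is finite, then (3.1) yields
$$\sum\beta_tQ_t\le\sum(q_t-p_t)\cdot y_t<\infty,\qquad M_h=L_\infty-Q_h+o(1),\tag{3.3}$$
$$\sum\alpha_tB_t\le\sum v_t\cdot(b_t-a_t)<\infty,\qquad N_h=K_\infty+B_h+o(1).\tag{3.4}$$

Note: Measuring a solution by its losses at fixed prices is the method of Gale [5] and Brock [1]. Taking limits of finite horizon prices goes back to Malinvaud [11]. For strict references, the next proposition identifies $\Phi_h$ and $\Psi_h$ with the bounds in Section 6 of [3].

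**Proposition (3-P1 and 2):** Let $h\ge1$.

P1: If the P-reference is P-strict, then
$$\Phi_h=\sup\{M_h\mid\text{P-segments with }y_h\ge a_h\}+\tilde M-\tilde M_h,$$
and the infimum in 3-D2 is attained when finite. Hence $\Phi$ is the supremum of the values of the P-solutions which eventually coincide with the P-reference.

P2: If the D-reference is D-strict, then
$$\Psi_h=\inf\{N_h\mid\text{D-segments with }v_h\ge p_h\}+\tilde N-\tilde N_h,$$
and the supremum in 3-D1 is attained when finite. Hence $\Psi$ is the infimum of the values of the D-solutions which eventually coincide with the D-reference.

*Proof:* We use the multiplier theorem (Luenberger [10], Chapter 8). Suppose a concave function has a finite supremum on a convex set under finitely many affine inequalities, and some point of the set satisfies these strictly. Then, for some non-negative multipliers, the Lagrangian has the same supremum on the whole set.

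P1: The inequality "$\ge$" follows from (1.1). So we may assume that the supremum is finite. The reference satisfies $x_t\le y_{t-1}$ for $1\le t\le h$, and $a_h\le y_h$, strictly. Hence there are $v_0,\dots,v_h\ge0$ for which the supremum equals
$$v_0\cdot y_0-v_h\cdot a_h+\sum_{t=1}^h\nu_t,\qquad \nu_t:=\sup_{E_t}(\mu-v_{t-1}\cdot x+v_t\cdot y).$$
Each $\nu_t$ is then finite. With $u_t:=v_{t-1}$ we have a D-segment which gives equality.

P2: The inequality "$\le$" follows from (1.1). Assume that the infimum is finite. We may take $v_0=u_1$ in it. The reference satisfies $u_{t+1}\le v_t$ for $1\le t<h$, and $p_h\le v_h$, strictly. Hence there are $y_1,\dots,y_h\ge0$ for which the infimum equals
$$p_h\cdot y_h+\sum_{t=1}^h\mu_t,\qquad \mu_t:=\inf_{D_t}(\nu+u\cdot y_{t-1}-v\cdot y_t).$$
Each $\mu_t$ is finite, and $(\mu_t,y_{t-1},y_t)\in E_t$ by 1-P3. This P-segment gives equality.

Finally, $y_h\ge a_h$ and $v_h\ge p_h$ are exactly the conditions under which a segment can be continued by the reference. ∎

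It follows from these statements and (1.1) that $\Phi\le\Psi$ for strict references.

**Proposition (3-P3 and 4):**

P3: If the D-reference is D-strict and $\Psi>-\infty$, some P-solution has $L_\infty=\Psi$.

P4: If the P-reference is P-strict and $\Phi<\infty$, some D-solution has $K_\infty=\Phi$.

*Proof:* For each $h$, take a segment attaining $\Psi_h$. It satisfies $\tilde N\ge L_0\ge\dots\ge L_h\ge\Psi$. By (3.1), $(q_t-p_t)\cdot y_t\le\tilde N-\Psi$. So, for fixed $t$, the vectors $y_t$ and $x_t$ are bounded independently of $h$. The bounds on $L_t$ then give bounds on $M_t$ and on $\mu_t$.

A diagonal subsequence converges in every period, and its limit is a P-solution by A1. This solution has $L_t\ge\Psi$ for all $t$, so $L_\infty=\Psi$ by (3.2).

For P4, a segment attaining $\Phi_h$ satisfies $\tilde M\le K_0\le\dots\le K_h\le\Phi$. Thus $v_t\cdot(b_t-a_t)\le\Phi-\tilde M$ for $0\le t\le h$. This bounds $v_t$, $u_t$ and $\nu_t$, and the same argument applies. ∎

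## 4. Sufficiency of the Margin Conditions

**Proposition (4-P1 and 2):** (one reference only)

P1: Suppose there is a D-strict D-reference with $\sum\beta_t=\infty$ and $\Psi>-\infty$. Then an optimal P-solution exists and the gap is zero.

P2: Suppose there is a P-strict P-reference with $\sum\alpha_t=\infty$ and $\Phi<\infty$. Then an optimal D-solution exists and the gap is zero.

*Proof:* By (3.3), the solution of 3-P3 has $\liminf Q_h=0$, and therefore $\limsup M_h=\Psi$. By (3.2) it is not dominated. Pairing it with the D-solutions of 3-P2 shows that the gap is zero.

Likewise, the solution of 3-P4 has $\liminf B_h=0$, and therefore $\liminf N_h=\Phi$. Now apply (3.2) and 3-P1. ∎

The next proposition applies even if both series converge. It rests on the following fact: if neither $Q_t$ nor $B_t$ becomes small, these two values must be carried by different goods.

**Proposition (4-P3):** If a program admits a strict profile with $\sum\kappa_t=\infty$, then its gap is zero and at least one of the two problems has an optimal solution.

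*Proof:* Take the solutions of 3-P3 and 3-P4. If $\liminf Q_t=0$ or $\liminf B_t=0$, the preceding proof gives the assertion. Suppose instead that $Q_t,B_t\ge r>0$ for all large $t$. By (1.1), (3.3), (3.4) and $\Phi\le\Psi$, we have for large $t$
$$v_t\cdot y_t\le N_t-M_t=\Phi-\Psi+Q_t+B_t+o(1)\le2(Q_t+B_t).$$
Define probability vectors by $\rho_{t,i}:=q_{t,i}y_{t,i}/Q_t$ and $\omega_{t,j}:=v_{t,j}b_{t,j}/B_t$. Regrouping the factors gives
$$\rho_t\cdot\omega_t=\frac{\sum_i(q_{t,i}b_{t,i})(v_{t,i}y_{t,i})}{Q_tB_t}\le\frac{(q_t\cdot b_t)(v_t\cdot y_t)}{Q_tB_t}\le\frac4r\,q_t\cdot b_t\to0.$$
For $m=1$ this is impossible, because $\rho_t\cdot\omega_t=1$. For $m\ge2$,
$$\kappa_t(1-\rho_t\cdot\omega_t)\le\sum_{i\ne j}\rho_{t,i}\omega_{t,j}(\beta_{t,i}+\alpha_{t,j})\le\frac{(q_t-p_t)\cdot y_t}{Q_t}+\frac{v_t\cdot(b_t-a_t)}{B_t}.$$
The right side is summable by (3.3) and (3.4). This contradicts $\sum\kappa_t=\infty$. ∎

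**Proposition (4-P4 to 6):** Let a program admit a strict profile, and put $\tau_h:=(\tilde N-\tilde N_h)-(\tilde M-\tilde M_h)$.

P4: For $h\ge1$,
$$0\le\Psi_h-\Phi_h\le(1-\gamma_h)(\Psi_{h-1}-\Phi_{h-1})+\gamma_h\tau_h.\tag{4.1}$$

P5: If $\sum\gamma_t=\infty$, then $\Phi=\Psi=:V$ and both problems have optimal solutions. Every pair of optimal solutions is complementary and has $\liminf v_t\cdot y_t=0$.

P6: If $\inf_{t\ge1}\gamma_t>0$, every pair of optimal solutions also has $M_h\to V$, $N_h\to V$ and $v_h\cdot y_h\to0$.

*Proof:* P4: The first inequality follows from $\Phi\le\Psi$. Take a P-segment and a D-segment of length $h$, and put $G_t:=L_t-K_t$. By (1.1),
$$G_h\le p_h\cdot y_h+v_h\cdot a_h+\tau_h.$$
We have $(1-\gamma_h)(q_h-p_h)\ge\gamma_hp_h$ and $(1-\gamma_h)(b_h-a_h)\ge\gamma_ha_h$. So (3.1) gives
$$(1-\gamma_h)(G_{h-1}-G_h)\ge\gamma_h(G_h-\tau_h).$$
That is, $G_h\le(1-\gamma_h)G_{h-1}+\gamma_h\tau_h$. Taking suprema proves (4.1).

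P5: Since $\tau_h\to0$, the inequality $\Psi>\Phi$ would force $\Psi_h-\Phi_h$ to fall by at least $\gamma_h(\Psi-\Phi)/2$ at every late step. This is impossible, so $\Phi=\Psi$. Optimal solutions exist by 4-P1 and 4-P2.

By (3.2), a P-solution with $L_\infty<V$ is dominated by one of the solutions in 3-P1. So every optimal P-solution has $L_\infty=V$. In the same way, every optimal D-solution has $K_\infty=V$. For an optimal pair, (3.3) and (3.4) now give
$$N_h-M_h=Q_h+B_h+o(1),\qquad\sum\gamma_t(Q_t+B_t)<\infty.$$
Hence $\liminf(N_h-M_h)=0$, and 1-P2 applies.

P6: Here the last series gives $Q_h+B_h\to0$. The assertions follow from (3.3), (3.4) and (1.1). ∎

## 5. Necessity of the Margin Conditions

We fix a profile and construct programs which admit it but lack the properties of Section 4. All but the last are obtained from one embedding.

**Definitions (5-D1 and 2):**

D1: A *selection* consists of disjoint sets of goods $I_t,J_t$, each with at most one element, with $I_0=J_0=\emptyset$. We require $q_{t,i}>0$ on $I_t$, $b_{t,j}>0$ on $J_t$, and
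$$\sum_t\Big(\sum_{i\in I_t}\beta_{t,i}+\sum_{j\in J_t}\alpha_{t,j}\Big)<\infty.$$
Put $A_t:=I_t\cup J_t$ and $Z_t:=[0,1]^{A_t}$. If $A_t$ is empty, $Z_t$ is a point and inner products on it vanish. Let $e_t\in Z_t$ equal $0$ on $I_t$ and $1$ on $J_t$, and let $\bar e_t:=\mathbf 1-e_t$.

D2: A *pattern* is a sequence of concave functions $f_t(z,z')$ on $Z_{t-1}\times Z_t$, $t\ge1$, with a common Lipschitz constant. They are non-decreasing in $z$ and non-increasing in $z'$, and for $t\ge2$ they satisfy
$$f_t(e_{t-1},e_t)=0,\qquad f_t(z,z')\le\bar e_{t-1}\cdot z-\bar e_t\cdot z'.\tag{5.1}$$
Put
$$f_t^*(\theta,\theta'):=\max_{z,z'}\{f_t(z,z')-\theta\cdot z+\theta'\cdot z'\}.$$
For sequences $\underline z$ and $\underline\theta$ with $z_t\in Z_t$ and $\theta_t\in R_+^{A_t}$, put
$$F_h(\underline z):=\sum_{t=1}^hf_t(z_{t-1},z_t),\qquad F_h^*(\underline\theta):=\sum_{t=1}^hf_t^*(\theta_{t-1},\theta_t).$$

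By (5.1), $f_t^*(\bar e_{t-1},\bar e_t)=0$ for $t\ge2$. By summation,
$$F_h^*(\underline\theta)\ge F_h(\underline z)+\theta_h\cdot z_h.\tag{5.2}$$

**Proposition (5-P1):** (embedding) For every pattern there is a program which admits the profile and has the following properties.

(a) Every $\underline z$ has a *lift*: a P-solution with $M_h-F_h(\underline z)\to0$ and $q_{t,i}y_{t,i}\ge z_{t,i}$ for $i\in I_t$.

(b) Every bounded $\underline\theta$ has a *lift*: a D-solution with $N_h-F_h^*(\underline\theta)\to0$ and $v_{t,j}b_{t,j}\ge\theta_{t,j}$ for $j\in J_t$.

(c) For every P-solution there is a $\underline z$ with $M_h\le F_h(\underline z)$ for all $h$. For every D-solution there is a $\underline\theta$ with $N_h\ge F_h^*(\underline\theta)$ for all $h$.

*Proof:* Define affine maps $X_t,Y_t:Z_t\to R^m_+$ and vectors $d_t,w_t\in R^{A_t}$ by the following table, in which the date is omitted.

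| good $k$ | $X(z)_k$ | $Y(z)_k$ | $d_k$ | $w_k$ |
|---|---|---|---|---|
| $k\in I$ | $a_k+d_kz_k$ | $a_k+d_kz_k$ | $b_k-a_k+1/q_k$ | $0$ |
| $k\in J$ | $d_kz_k$ | $d_kz_k$ | $b_k$ | $p_kb_k$ |
| $k\notin A$ | $a_k$ | $b_k$ | | |

We have $d_{t,k}>0$ and $0\le w_{t,k}\le q_t\cdot b_t\to0$. Put $y_0:=b_0$ and
$$g_t(z,z'):=f_t(z,z')+w_{t-1}\cdot z-w_t\cdot z'.$$
Let $E_t$ consist of the triples for which some $(z,z')\in Z_{t-1}\times Z_t$ satisfies
$$\mu\le g_t(z,z'),\qquad x\ge X_{t-1}(z),\qquad 0\le y\le Y_t(z').$$
This set is convex and satisfies A2. It is closed because $Z_{t-1}\times Z_t$ is compact.

Put $\Theta_t(v)_k:=d_{t,k}v_k-w_{t,k}$ for $k\in A_t$. For $u,v\ge0$, the least $\nu$ with $(\nu,u,v)\in D_t$ is
$$f_t^*(\Theta_{t-1}(u),\Theta_t(v))-u\cdot X_{t-1}(0)+v\cdot Y_t(0).$$
So a D-solution with least $\nu_t$ has
$$N_h=\sum_{t=1}^hf_t^*(\Theta_{t-1}(u_t),\Theta_t(v_t))+\sum_{t=0}^{h-1}\big(v_t\cdot Y_t(0)-u_{t+1}\cdot X_t(0)\big)+v_h\cdot Y_h(0).\tag{5.3}$$

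*The P-reference.* Let $z_t^{\rm in}$ equal $0$ on $I_t$ and $1-\alpha_{t,j}$ on $J_t$. Let $z_t^{\rm out}$ equal $(b_{t,i}-a_{t,i})/d_{t,i}$ on $I_t$ and $1$ on $J_t$. These points lie in $Z_t$, with $X_t(z_t^{\rm in})=a_t$ and $Y_t(z_t^{\rm out})=b_t$. Their distances from $e_t$ are summable, by (2.1) and 5-D1. With $\tilde\mu_t:=g_t(z_{t-1}^{\rm in},z_t^{\rm out})$ we get
$$\tilde M_h=\sum_{t=1}^hf_t(z^{\rm in}_{t-1},z^{\rm out}_t)+\sum_{t=1}^{h-1}w_t\cdot(z_t^{\rm in}-z_t^{\rm out})-w_h\cdot z_h^{\rm out}.$$
This converges, by (5.1), the Lipschitz bound and $w_h\to0$.

*The D-reference.* Take $u_{t+1}:=p_t$, $v_t:=q_t$ and least $\nu_t$. On $I_t$, omitting the date,
$$\Theta(p)_i=1-\beta_i+p_i(b_i-a_i),\qquad\Theta(q)_i=1+q_i(b_i-a_i).$$
On $J_t$, we have $\Theta(p)_j=0$ and $\Theta(q)_j=(q_j-p_j)b_j$. So both vectors have summable distances from $\bar e_t$. Each $f_t^*$ is 1-Lipschitz for the $\ell_1$-norm, and hence the first sum in (5.3) converges. The terms of the second sum lie in $[0,\epsilon_t]$, and the last term lies in $[0,q_h\cdot b_h]$. Thus the program admits the profile.

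(a) Take the triples $(g_t(z_{t-1},z_t),X_{t-1}(z_{t-1}),Y_t(z_t))$. Then $M_h=F_h(\underline z)-w_h\cdot z_h$, and $q_{t,i}d_{t,i}\ge1$ on $I_t$.

(b) Put $v_{t,k}:=(\theta_{t,k}+w_{t,k})/d_{t,k}$ on $A_t$ and $v_{t,k}:=0$ elsewhere. Take $u_{t+1}:=v_t$ and least $\nu_t$. The first sum in (5.3) is $F_h^*(\underline\theta)$, and the second vanishes. The last term is at most $\|\underline\theta\|_\infty\,q_h\cdot b_h$.

(c) Given a P-solution, let $(\check z_{t-1},z_t)$ be a pair which places its $t$-th triple in $E_t$. From $X_t(\check z_t)\le x_{t+1}\le y_t\le Y_t(z_t)$ we get $\check z_t\le z_t$. Hence $\mu_t\le g_t(z_{t-1},z_t)$ and $M_h\le F_h(\underline z)$.

Given a D-solution, $N_h$ is at least the right side of (5.3), whose second sum and last term are non-negative. The function $f_t^*$ is non-increasing in its first argument. Since $f_t$ is non-increasing in $z'$, the value of $f_t^*$ is unchanged when its second argument is replaced by its positive part. So $\theta_t:=\Theta_t(v_t)^+$ gives $N_h\ge F_h^*(\underline\theta)$. ∎

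**Proposition (5-P2 and 3):**

P2: A D-strict profile with $\sum\beta_t<\infty$ is admitted by a program without an optimal P-solution.

P3: A P-strict profile with $\sum\alpha_t<\infty$ is admitted by a program without an optimal D-solution.

*Proof:* P2: For $t\ge1$, let $I_t$ consist of a good attaining $\beta_t$, and let $J_t:=\emptyset$. Take $f_1:=0$ and, for $t\ge2$,
$$f_t:=z-z'-(z-z')^+/t.$$
Then
$$F_h=z_1-z_h-\sum_{t=2}^h(z_{t-1}-z_t)^+/t.$$
If $\underline z$ never decreases, $F_h\le0$. Otherwise the sum contains a positive term. So $\limsup F_h<1$ for every $\underline z$.

For $T\ge2$, the sequence equal to $1$ before $T$ and to $0$ from $T$ on has $F_h\to1-1/T$. By 5-P1(a) and (c), every P-solution is dominated.

P3: For $t\ge1$, let $J_t$ consist of a good attaining $\alpha_t$, and let $I_t:=\emptyset$. Take $f_1:=1-z'$ and, for $t\ge2$,
$$f_t:=\min\{0,\ z-z',\ z-1+1/t\}.$$
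We have $f_1^*(\theta_1)=\max(1,\theta_1)$. For $t\ge2$, the points $z=z'=1$ and $z=z'=1-1/t$ give $f_t^*(\theta,\theta')\ge\theta'-\theta+(\theta-\theta')^+/t$. Hence
$$F_h^*\ge(1-\theta_1)^++\theta_h+\sum_{t=2}^h(\theta_{t-1}-\theta_t)^+/t.$$
If $\underline\theta$ never decreases, this is at least $1$. Otherwise the sum contains a positive term. So $\liminf F_h^*>0$ for every $\underline\theta$.

For $t\ge2$ we have $f_t^*(1,1)=f_t^*(0,0)=0$ and $f_t^*(1,0)=-1+1/t$. So the sequence equal to $1$ before $T$ and to $0$ from $T$ on has $F_h^*\to1/T$. By 5-P1(b) and (c), every D-solution is dominated. ∎

**Proposition (5-P4 and 5):** A strict profile with $\sum\kappa_t<\infty$ is admitted by:

P4: a program with gap at least $1$;

P5: a program in which neither problem has an optimal solution.

*Proof:* Here $m\ge2$. For $t\ge1$, let $I_t=\{i\}$ and $J_t=\{j\}$, where $i\ne j$ attain $\kappa_t$. Write $z=(s,r)$, with $s$ the coordinate in $I_t$.

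P4: Take $f_1:=0$ and, for $t\ge2$,
$$f_t:=\min\{s-s',\ r-r'\}-(1-r).$$
Then $F_h\le r_1-r_h-\sum_{t=1}^{h-1}(1-r_t)$. Either this series diverges or $r_h\to1$. In both cases $\limsup F_h\le0$.

For a given $h\ge2$, the choice $z_t=(1,1)$ for $1\le t<h$ and $z_h=(0,0)$ gives $F_h=1$. By (5.2), $F_h^*\ge1$ for every $\underline\theta$ and every $h\ge2$. Now apply 5-P1(c).

P5: Add the pattern of 5-P2, in the variable $s$, to that of 5-P3, in the variable $r$. Both $F_h$ and $F_h^*$ are then sums of two parts.

By (5.2), the first pattern always has $\liminf F_h^*\ge1$, and it has $F_h^*=1$ for $\theta_t\equiv1$. Also by (5.2), the second always has $\limsup F_h\le0$, and it has $F_h=0$ for $r_t\equiv1$. So the sum always has $\limsup F_h<1<\liminf F_h^*$, while the limits $1-1/T$ and $1+1/T$ are attained by bounded sequences. By 5-P1, every solution of either problem is dominated. ∎

*Economic interpretation:* In 5-P4, the first good can be cashed only by using up the second, and a shortage of the second is fined in every later period. The gain can be taken just before any finite horizon, so the dual must count it. No ∞-horizon path can keep it.

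**Proposition (5-P6):** A strict profile with $\sum\gamma_t<\infty$ is admitted by a program with $\Phi\le0$ and $\Psi\ge1$. If moreover $\sum\alpha_t=\sum\beta_t=\infty$, this program has a pair of optimal solutions with $N_h-M_h\to1$.

*Proof:* At each $t\ge1$, select one good with a margin equal to $\gamma_t$. Put it in $I_t$ if the chosen margin is a $\beta_{t,i}$, and in $J_t$ if it is an $\alpha_{t,j}$. Thus $e_t\in\{0,1\}$. Take
$$f_1:=\min\{1-\bar e_1z',\ e_1(1-z')\},$$
$$f_t:=\min\{\bar e_{t-1}z-\bar e_tz',\ e_t(1-z')-e_{t-1}(1-z)\},\qquad t\ge2.$$
Then
$$F_h(\underline e)=0,\quad F_h(\underline{\bar e})=e_h,\quad F_h^*(\underline{\bar e})=1,\quad F_h^*(\underline e)=e_h.$$
The first two equalities follow by substitution. In the last two, "$\le$" follows from the first and the second affine function, respectively, and "$\ge$" follows from (5.2) with $\underline z=\underline\theta$.

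Call the four lifts $\xi,\xi',\eta,\eta'$, in this order. Along $\xi'$ and $\eta'$, respectively,
$$L_h\ge e_h+\bar e_h(1-\gamma_h)+o(1),\qquad K_h\le e_h-e_h(1-\gamma_h)+o(1).$$
Hence $\Psi\ge1$ and $\Phi\le0$.

If $\sum\alpha_t=\sum\beta_t=\infty$, then $e_h$ takes both values infinitely often. By 1-P2, applied to $(\xi,\eta')$ and to $(\xi',\eta)$, all four solutions are optimal. The pair $(\xi,\eta)$ has $N_h-M_h\to1$. ∎

**Proposition (5-P7):** A strict profile with $\inf_{t\ge1}\gamma_t=0$ is admitted by a program which has an optimal pair with $\limsup v_h\cdot y_h=1$.

*Proof:* Choose an infinite set $S$ of positive dates, with infinite complement, such that $\sum_{t\in S}\gamma_t<\infty$. At the dates in $S$ select a good as in 5-P6, and at other dates select none. Take
$$f_t:=\mathbf 1\cdot(z-e_{t-1})-\bar e_t\cdot z'.$$
The maximum defining $f_t^*(\mathbf 1,\mathbf 1)$ is attained at $(\mathbf 1,\mathbf 1)$. So for $z_t=\theta_t=\mathbf 1$, the difference $F_h^*-F_h$ equals $1$ on $S$ and $0$ elsewhere. By 1-P2, the lifts are optimal and complementary. By (1.1), $v_h\cdot y_h=N_h-M_h$, which has upper limit $1$. ∎

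**Proposition (5-P8):** A profile which is not D-strict is admitted by a program without an optimal P-solution. A profile which is not P-strict is admitted by a program without an optimal D-solution.

*Proof:* The sets $E_t:=\{\mu\le0,\ x\ge a_{t-1},\ 0\le y\le b_t\}$ admit the profile, with $\tilde\mu_t=0$ and $\tilde\nu_t=q_t\cdot b_t-p_{t-1}\cdot a_{t-1}$. After either modification below, the profile is still admitted, with finitely many of these numbers changed.

Suppose $p_{t,i}=q_{t,i}$ with $t\ge1$. In $E_t$, remove the upper bound on $y_i$ and replace $\mu\le0$ by $\mu\le-q_{t,i}y_i$. In $E_{t+1}$, replace $\mu\le0$ by $\mu\le q_{t,i}x_i-1/(1+x_i)$. Every P-solution has $M_h\le-1/(1+x_{t+1,i})$ for $h>t$, while values arbitrarily close to $0$ are feasible. So every P-solution is dominated.

Suppose $a_{t,j}=b_{t,j}$ with $t\ge0$. In $E_{t+1}$, replace $\mu\le0$ by $\mu\le\min\{1,\sqrt{x_j-a_{t,j}}\}$. The square root has infinite slope at $0$, so every D-solution has $\delta_{t+1}>0$ against the P-reference. Hence $\liminf N_h>0$. On the other hand, put $v_{t,j}=u_{t+1,j}=n$, set all other prices to zero, and take least $\nu$'s. This D-solution has a value of at most $1/(4n)$. So every D-solution is dominated. ∎

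## 6. The Duality Theorem

**Theorem (6-P1 to 6):** Consider programs satisfying A1 and A2, and let a profile (2-D3) be given.

P1: It guarantees an optimal P-solution if and only if it is D-strict and $\sum\beta_t=\infty$.

P2: It guarantees an optimal D-solution if and only if it is P-strict and $\sum\alpha_t=\infty$.

P3: It guarantees the following statement if and only if it is strict and $\sum\gamma_t=\infty$: both problems have optimal solutions, and the optimal pairs are exactly the complementary pairs with $\liminf v_t\cdot y_t=0$.

P4: It guarantees the same statement with $\lim v_t\cdot y_t=0$ if and only if it is strict and $\inf_{t\ge1}\gamma_t>0$.

P5: If it is strict, it guarantees a zero gap (1-D4) if and only if $m=1$ or
$$\sum_t\ \min_{i\ne j}(\beta_{t,i}+\alpha_{t,j})=\infty.$$
For a strict profile, the same condition is necessary and sufficient to guarantee that at least one of the problems has an optimal solution.

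P6: If it is strict, it guarantees $\Psi_h-\Phi_h\to0$ if and only if $\sum\gamma_t=\infty$. In that case the common limit of the bounds is both the primal supremum and the dual infimum, whether solutions are valued by lower or by upper limits. The error obeys (4.1).

*Proof:* Both references exist, so $\Phi$ and $\Psi$ are finite.

P1 follows from 4-P1, 5-P2 and 5-P8. P2 follows from 4-P2, 5-P3 and 5-P8.

In P3, sufficiency follows from 4-P5 and 1-P2. Conversely, P1 and P2 force strictness and $\sum\alpha_t=\sum\beta_t=\infty$. Then 5-P6 and 1-P2 exclude $\sum\gamma_t<\infty$.

In P4, sufficiency follows from 4-P5, 4-P6 and 1-P2. Necessity follows from 5-P7 and 5-P8.

P5 follows from 4-P3, 5-P4 and 5-P5.

The equivalence in P6 follows from 4-P5 and 5-P6. The assertion on values follows from (3.2), 3-P1 and 3-P2. ∎

**Corollary (6-P7):** (vanishing slack) In the discounted model of [3], let there be P- and D-solutions with convergent objective series, bounded quantities and bounded current prices. Suppose that all their balance inequalities at date $t$ hold with slack at least $s_t>0$, prices being measured in current values. If $\sum s_t=\infty$, the primal and dual values are equal and the statement in 6-P3 holds. If $\inf s_t>0$, the statement in 6-P4 holds.

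*Proof:* Margins are unchanged by the passage to present values. If $C$ bounds the quantities and current prices, then $\gamma_t\ge s_t/C$ and $q_t\cdot b_t\le mC^2\pi^{t+1}\to0$. Apply the theorem. ∎

The case of constant $s_t$ contains the main theorem of [3] (his 5-P14 to 16). By 6-P4, his conclusions also hold for unbounded references whose margins stay away from zero. With transversality taken as a lower limit, they hold for slack of order $1/(t\log t)$.

**Corollary (6-P8):** (one good) Let $m=1$. Suppose there are strict references with $\tilde v_t\tilde y_t\to0$. Then the gap is zero and at least one of the problems has an optimal solution. For every $m\ge2$, each of these conclusions can fail.

*Proof:* Apply 6-P5. For $m\ge2$, use $b_t=\mathbf 1$, $q_t=2^{-t}\mathbf 1$, and all margins at date $t$ equal to $2^{-t-1}$. ∎

Note: It is not enough that every good has a uniform margin on one of the two sides. For $m=2$, the margins $\alpha_{t,1}=\beta_{t,2}=1/2$ and $\alpha_{t,2}=\beta_{t,1}=2^{-t-1}$ give $\sum\kappa_t<\infty$, and so permit a gap.

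Note (scope): The conditions are exact as conditions on the profile. A particular program may behave well without them, and conditions which also use the sizes of $\tilde\mu_t$ and $\tilde\nu_t$ are not classified. For profiles which are not strict, 4-P1 and 4-P2 give sufficient conditions for a zero gap, but no exact criterion for the gap is claimed.

Note (earlier work): Besides [3], the closest work is Evers [4]. It obtains existence, approximation and optimality conditions for concave input/output processes under a dynamic feasibility hypothesis; I know that paper from its abstract only. Weitzman [15] constructs supporting prices with transversality for a given optimal program. Grinold [7] gives sufficient conditions for the convergence of finite horizon convex programs.

For linear programs, Romeijn, Smith and Bean [14] prove strong duality under a transversality condition on dual prices. Romeijn and Smith [13] characterize strong duality for an individual program under a regularity condition, and Ghate [6] obtains it through a choice of sequence spaces. Lahiri [9] treats a one-dimensional state, assuming transversality along the optimal trajectory. The conditions above concern only a known feasible pair, and their necessity is proved for each profile separately.

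Divergent series criteria are familiar from Cass [2] on efficiency, and from Montrucchio [12] and Hirano and Toda [8] on asset bubbles. The step from (3.3) to $\liminf Q_t=0$ is the same idea, with $\beta_t$ in the role of a dividend yield. I know no earlier version of the criterion in pairs of goods, of the one-good result 6-P8, or of the converse results of Section 5.

## LIST OF SYMBOLS

$x\cdot y$: inner product. A prime marks a second variable, never a transpose.

$x\ll y$: strict inequality in every component.

$x^+$: componentwise positive part.

$\mathbf 1$: vector of ones.

$\underline z$: the sequence $\{z_t\}$.

$M_h,N_h$: primal and dual partial sums (1-D1, 1-D2).

$a_t,b_t,p_t,q_t$: reference inputs, outputs, input prices and output prices at date $t$ (2-D1).

$\alpha_t,\beta_t,\gamma_t,\kappa_t$: margins (2-D2).

$L_h,K_h$: partial sums corrected by a reference (3-D1, 3-D2).

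$\Phi_h,\Psi_h$: lower and upper finite horizon bounds, with limits $\Phi,\Psi$.

$Q_t,B_t$: the values $q_t\cdot y_t$ and $v_t\cdot b_t$.
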